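# Which Average Should a Toll Designer Know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a toll designer may learn one average of the users' price sensitivities, which should it be? Earlier work evaluates the arithmetic mean. We optimize over the averages of all bounded functions of sensitivity, for scaled marginal-cost tolls on parallel networks with affine latencies. When the network is unknown, the arithmetic mean is optimal: on any number of links, its worst-case price of anarchy equals that of knowing the entire distribution. When the network is known and has two links, the arithmetic mean can be far from optimal. Let $q$ be the ratio of the smallest to the largest possible sensitivity. As $q\to0$, the arithmetic mean improves on the untolled bound $4/3$ by order $q^{1/3}$, while the geometric mean improves on it by order $\ln\ln(1/q)/\ln(1/q)$. In this setting we characterize an optimal average for every $q$ and find its sharp asymptotics as $q\to0$ and $q\to1$. Finally, we prove a trade-off, tight up to constants, showing that for small $q$ no average is near-optimal for both designers.

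## I. Introduction

Selfish routing can raise the total latency of an affine network to $4/3$ times the optimum [3]. Tolls remove this loss if the designer knows the network and the users' price sensitivities [4], [5]. If only a range of sensitivities is known, a scaled marginal-cost toll still removes part of it [6], [7].

Ferguson, Brown and Marden [1] (see also [2]) study the ground between these cases on two parallel links. They give the designer the network, the mean sensitivity, or both, and compare the resulting guarantees. Their comparison fixes the population statistic in advance. Yet sensitivity is the reciprocal of the value of time, so a survey of mean value of time reports the *harmonic* mean of sensitivity. A survey could equally report the geometric mean, or the share of users above a threshold.

We therefore make the statistic a design variable. The best choice turns out to depend on what else the designer knows. Without the network, the designer must bound the mass of very sensitive users, whom a large toll could send on a long detour. The arithmetic mean does this as well as any statistic can. With the network, the designer must locate the bulk of the population on a multiplicative scale. Over a wide range this calls for a nearly logarithmic statistic. We show that the two demands are incompatible.

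Several works bound inefficiency in terms of a given population. Chen and Kempe [8] treat distributions of altruism on parallel links, Meir and Parkes [9] use the users' average bias, and Sekar et al. [10] use the extreme types. Robust monopoly pricing studies prescribed moment constraints [12], [13], and Tamuz [14] bounds monopoly revenue by a geometric mean. We know of no earlier work that optimizes the statistic on which a marginal-cost toll is based.

We borrow three ideas: the reduction to linear–constant networks from [11] and [1], bimodal worst-case populations from [1], and scaling by the geometric mean of two extreme sensitivities from [6] and [1]. We prove the versions that we need.

## II. Model and Performance Metrics

### A. Routing Game

A unit mass of users crosses finitely many parallel links with latencies $\ell_e(f_e)=a_ef_e+b_e$, where $a_e,b_e\ge0$. The total latency is $\mathcal L(f)=\sum_ef_e\ell_e(f_e)$, and its minimum $\mathcal L^{\rm opt}$ is assumed positive. Let $\mathcal G$ be the set of these networks and $\mathcal G_2$ the set of those with two links.

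A *population* is a measurable map $s:[0,1]\to[S_L,S_U]$, where $0<S_L<S_U$. We write $|s\le S|$ for the mass of users with sensitivity at most $S$, and set
$$q=S_L/S_U,\qquad \Lambda=\ln(1/q).$$

### B. Taxation Mechanisms & Performance Metrics

As in [1], the designer chooses one factor $k\ge0$ and charges $ka_ef_e$ on each link. A user of sensitivity $S$ then has cost $(1+t)a_ef_e+b_e$ on link $e$, where $t=kS$. In a *Nash flow*, almost every user takes a cheapest link. Nash flows exist [15]. Let $\mathrm{PoA}(G,s,k)$ be the supremum of $\mathcal L(f)/\mathcal L^{\rm opt}$ over Nash flows $f$.

A *statistic* is a bounded Borel function $h$ on $[S_L,S_U]$. The designer learns $m=\int_0^1h\circ s$, and thus knows that the population lies in $\mathscr S_h(m)=\{s:\int h\circ s=m\}$. The choices $h(S)=S$, $\ln S$ and $-1/S$ give the arithmetic, geometric and harmonic means. Define
$$\mathrm{PoA}_{\rm agn}(h)=\sup_m\ \inf_k\ \sup_{G\in\mathcal G}\ \sup_{s\in\mathscr S_h(m)}\mathrm{PoA}(G,s,k),$$
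$$\mathrm{PoA}_{\rm aw}(h)=\sup_{G\in\mathcal G_2}\ \sup_m\ \inf_k\ \sup_{s\in\mathscr S_h(m)}\mathrm{PoA}(G,s,k),$$
where $m$ ranges over attainable values. These are the *network-agnostic* and *network-aware* guarantees. In both, $h$ is fixed before the network is revealed. The corresponding *gains* are
$$\Delta_{\rm agn}=\tfrac43-\mathrm{PoA}_{\rm agn},\qquad \Delta_{\rm aw}=\tfrac43-\mathrm{PoA}_{\rm aw}.$$
They lie in $[0,1/3]$, since $k=0$ is allowed.

A constant statistic carries no information and is never better than any other. An invertible affine change of $h$ preserves its information. We may therefore *normalize* a nonconstant $h$ so that
$$\inf h=0,\qquad \sup h=1,\qquad h(S_L)\le h(S_U).$$

### C. Optimal Averages & Our Contributions

Theorems 1 and 2 minimize $\mathrm{PoA}_{\rm agn}$ and $\mathrm{PoA}_{\rm aw}$ over all statistics. Theorem 1 also fills the network-agnostic, population-aware cell left blank in [1, Fig. 1]. Theorem 3 evaluates the network-aware optimum for wide and narrow ranges. Theorem 4 gives the trade-off between the two gains.

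| Reported average | $\Delta_{\rm agn}$ (any number of links) | $\Delta_{\rm aw}$ (two links) |
|---|---|---|
| none | $\Theta(q)$ | $\sim\frac89q^{1/2}$ |
| harmonic | $\Theta(q)$ | $\sim\frac89q^{1/3}$ |
| arithmetic | $\Theta(q^{1/2})$ | $\sim\frac43q^{1/3}$ |
| geometric | $\Theta(q\Lambda)$ | $\sim\frac89\,\frac{\ln\Lambda}{\Lambda}$ |
| best for the column | equal to arithmetic | $\sim\frac{16\ln2}9\,\frac{\ln\Lambda}{\Lambda}$ |

*Fig. 1. Gains over the untolled bound as $q\to0$.*

Two of our baseline values differ from those in the arXiv version of [1]. Its Theorem 2 takes the optimal latency of the network $(f_1,\gamma)$ to be $\gamma-\gamma^2/4$, which requires $\gamma\le2$. Our Theorem 1 also covers $\gamma>2$. Its Theorem 3 gives $1.09$ for a network-aware designer with no statistic at $q=0.1$. The network $(f_1,1+\sqrt q)$ forces about $1.132$, as our Theorem 3 shows.

## III. Main Results

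### A. Network-agnostic: the arithmetic mean is optimal

For $x\in(0,1]$ and $t\ge0$, let $\gamma=x(1+t)$. In the network $\ell_1=f_1$, $\ell_2=\gamma$, a user with parameter $t$ is indifferent when $f_1=x$. The ratio of this flow's latency to the optimum is
$$P(x,t)=\begin{cases}1+\dfrac{x^2(1-t)^2}{\gamma(4-\gamma)},&\gamma\le2,\\[2mm] x+tx(1-x),&\gamma\ge2.\end{cases}\tag{1}$$
The first fraction equals $x(1-t)^2/((1+t)(4-\gamma))$. These expressions give two properties.

- **(P1)** $P$ is nonincreasing in $t$ on $[0,1]$ and nondecreasing in $t$ on $[1,\infty)$.
- **(P2)** $P$ is nondecreasing in $x$ where $\gamma\le2$. For $t\ge1$, it is nondecreasing up to $x=(1+t)/(2t)$ and nonincreasing afterwards.

**Theorem 1.** *Let $S_L<\bar s<S_U$ and $R=(S_U-\bar s)/(S_U-S_L)$. Let $s_R$ be the population with mass $R$ at $S_L$ and the rest at $S_U$. Over $\mathcal G$, a network-agnostic designer who knows only the mean $\bar s$ has the same optimal guarantee as one who knows that the population is $s_R$. This guarantee is*
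$$V(R)=\min_{1/S_U\le k\le1/S_L}\max\{P(R,kS_L),\,P(x_k,kS_U)\},\qquad x_k=\max\Big\{R,\frac{1+kS_U}{2kS_U}\Big\}.\tag{2}$$
*Consequently, for every statistic $h$,*
$$\mathrm{PoA}_{\rm agn}(\text{arithmetic})=\sup_{0<R<1}V(R)=\sup_s\inf_k\sup_{G\in\mathcal G}\mathrm{PoA}(G,s,k)\le\mathrm{PoA}_{\rm agn}(h).$$

At $q=0.1$ the common value is about $1.14$. For the proof, we find the worst networks for a fixed population and then the worst population with a fixed mean. Let $\Gamma(s)$ be the set of pairs $(x,S)\in(0,1]\times[S_L,S_U]$ with $|s<S|\le x\le|s\le S|$.

**Lemma 1.1.** *For all $s$ and $k$,*
$$\sup_{G\in\mathcal G}\mathrm{PoA}(G,s,k)=\sup_{(x,S)\in\Gamma(s)}P(x,kS).$$
*The same holds with $\mathcal G_2$ in place of $\mathcal G$.*

*Proof.* If $(x,S)\in\Gamma(s)$, placing the least sensitive mass $x$ on link 1 gives a Nash flow of the network that defines $P(x,kS)$. This proves "$\ge$".

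Conversely, let $f$ be a Nash flow of any $G\in\mathcal G$, and put $y_e=a_ef_e$. Number the used links so that $y_1\ge\dots\ge y_n$. Set $x_i=f_1+\dots+f_i$, $\delta_i=y_i-y_{i+1}$ for $i<n$, and $\delta_n=y_n$. Used links with equal $y$ have equal $b$. If $y_i>y_j$, adding two equilibrium inequalities shows that users on link $i$ have $t$ no larger than users on link $j$.

For $i<n$ with $\delta_i>0$, define $t_i$ by
$$b_{i+1}-b_i=(1+t_i)\delta_i.$$
Users on links $1,\dots,i$ then have $t\le t_i$, and the others have $t\ge t_i$. Hence $t_i=kS_i$ for some $(x_i,S_i)\in\Gamma(s)$. If $\delta_i=0$, any such pair satisfies the displayed identity. Finally, let $t_n=k\operatorname{ess\,sup}s$. The users with the largest $t$ do not deviate, so each unused link has $b_e\ge b_n+(1+t_n)\delta_n$.

Let $g$ be any feasible flow, and put $z_i=g_1+\dots+g_i$. Since $a_j=\sum_{i\ge j}\delta_i/f_j$ on used links, Cauchy–Schwarz gives
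$$\begin{aligned}\mathcal L(g)&\ge b_1+\sum_{i=1}^n\delta_i\Big[\sum_{j\le i}\frac{g_j^2}{f_j}+(1+t_i)(1-z_i)\Big]\\&\ge b_1+\sum_{i=1}^n\frac{\delta_i}{x_i}\Big[z_i^2+x_i(1+t_i)(1-z_i)\Big],\end{aligned}$$
with equality at $g=f$. The last bracket is the latency of flow $z_i$ in the network that defines $P(x_i,t_i)$. Thus $\mathcal L(f)\le\max_iP(x_i,t_i)\,\mathcal L(g)$. ∎

**Lemma 1.2.** *Let $1/S_U\le k\le1/S_L$. If $s$ has mean $\bar s$, then $\sup_G\mathrm{PoA}(G,s,k)$ is at most the maximum in (2). Equality holds for $s=s_R$.*

*Proof.* Write $t_L=kS_L\le1\le t_U=kS_U$ and $\bar t=k\bar s=Rt_L+(1-R)t_U$. For $(x,S)\in\Gamma(s)$ and $t=kS$,
$$xt_L+(1-x)t\le\bar t\le xt+(1-x)t_U.\tag{3}$$

Suppose $t\le1$. If $x\le R$, then (P1) and (P2) give $P(x,t)\le P(R,t_L)$. If $x>R$, then (3) gives $xt\ge Rt_L+(x-R)$. Therefore
$$0\le x(1-t)\le R(1-t_L),\qquad R(1+t_L)\le x(1+t)\le2,$$
and (1) again gives $P(x,t)\le P(R,t_L)$.

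Suppose $t>1$. If $x\ge R$, then $P(x,t)\le P(x,t_U)\le P(x_k,t_U)$. If $x<R$, put $\tau(z)=t_L+(\bar t-t_L)/(1-z)$. Then $t\le\tau(x)$ by (3), and $\tau(R)=t_U$.

We claim that $z\mapsto P(z,\tau(z))$ is nondecreasing on $[x,R]$. On the first branch of (1), this follows from (P1) and (P2). On the second, the derivative is $1+\bar t-2t_Lz\ge0$. Hence $P(x,t)\le P(R,t_U)\le P(x_k,t_U)$.

Both $(R,S_L)$ and $(x_k,S_U)$ belong to $\Gamma(s_R)$, so Lemma 1.1 completes the proof. ∎

**Proposition 1.** *Some $k\in[1/S_U,1/S_L]$ equates the two terms in (2), and any such $k$ attains the minimum.*

*Proof.* Both terms are continuous in $k$. The first is nonincreasing and ends at $1$. The second equals $\max_{x\ge R}P(x,kS_U)$, so it is nondecreasing and starts at $1$. ∎

*Proof of Theorem 1.* By Lemma 1.1 and (P1), moving $k$ to the nearest point of $[1/S_U,1/S_L]$ never worsens the guarantee for any population. Lemma 1.2 now gives (2). The means $S_L$ and $S_U$ identify a homogeneous population, whose optimal guarantee is $1$.

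A designer who knows the population can imitate one who knows only a statistic. Yet this designer still incurs $V(R)$ on $s_R$. The final display of the theorem follows. ∎

### B. Network-aware: the optimal average

A *test* is a triple $\theta=(\alpha,\beta,w)$ with
$$\alpha,\beta>0,\qquad\sigma:=\alpha+\beta<1,\qquad0<w\le\frac{\alpha}{1-\beta}.$$
To each test we attach a number and an increasing affine map:
$$\rho(\theta)=1+\frac{1-\sigma}{3+\sigma+\frac{4w}{1-w}+\frac{4\alpha\beta}{1-\sigma}},\qquad\varphi_\theta(u)=\frac{(1-\beta)u+\beta}{1-\alpha}.\tag{4}$$
A test encodes a network in which the designer must keep the flow on link 1 within $[\alpha,1-\beta]$, and can tolerate a factor $w^{-2}$ of uncertainty in sensitivity. Call a finite sequence of tests $\theta_1,\dots,\theta_N$ *blocking* if
$$\prod_iw_i^2\ge q\qquad\text{and}\qquad\varphi_{\theta_N}\circ\dots\circ\varphi_{\theta_1}(0)>1.$$
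For example, two copies of $(w,2(1-w)^2,w)$ are blocking if $1/2<w<1$ and $w^4\ge q$. Indeed, $\varphi_\theta(0)=2(1-w)$, and $\varphi_\theta(u)\ge u/(1-w)$ on $[0,1]$.

**Theorem 2.** *On two-link networks, for every $q\in(0,1)$,*
$$\min_h\mathrm{PoA}_{\rm aw}(h)=\rho^*(q):=\sup_{\text{blocking }\theta_1,\dots,\theta_N}\ \min_i\rho(\theta_i).$$
*The minimum is attained by the nondecreasing statistic*
$$h^*(S)=\sup\Big\{\varphi_{\theta_N}\circ\dots\circ\varphi_{\theta_1}(0):\ N\ge0,\ \text{all }\rho(\theta_i)>\rho^*(q),\ \prod_iw_i^2\ge\frac{S_L}S\Big\}.$$

We first identify tests with networks. We then translate a guarantee on such a network into a growth condition on $h$.

Given a test, define $c\in[0,\alpha)$ by $w=(\alpha-c)/(1-\beta-c)$, and put
$$\gamma=(1+w)(1-\beta-c)=(1+1/w)(\alpha-c).\tag{5}$$
Let $G_\theta$ have latencies $\ell_1=(1-c)f_1$ and $\ell_2=cf_2+\gamma$. At $f_1=x$, a user's cost on link 1 minus its cost on link 2 is
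$$(1+t)(x-c)-\gamma.\tag{6}$$
Thus the indifferent user has $t=w$ at $x=1-\beta$, and $t=1/w$ at $x=\alpha$.

**Lemma 2.1.** *In $G_\theta$, the ratio $\mathcal L/\mathcal L^{\rm opt}$ is at most $\rho(\theta)$ for $x\in[\alpha,1-\beta]$, and at least $\rho(\theta)$ for $x\notin(\alpha,1-\beta)$.*

*Moreover, let $G\in\mathcal G_2$ and $\rho_0>1$. Either $k=0$ guarantees $\rho_0$ on $G$, or $G$ arises from some $G_\theta$ with $\rho(\theta)=\rho_0$ by scaling the latencies and adding a common nonnegative constant.*

*Proof.* Consider the network $((1-c)f_1,\ cf_2+\gamma)$ with $\gamma>0$ and $x^*:=c+\gamma/2<1$. Its total latency is
$$\mathcal L(x)=\mathcal L^{\rm opt}+(x-x^*)^2,\qquad\mathcal L^{\rm opt}=2x^*-(x^*)^2-c.$$
In $G_\theta$, the point $x^*$ is the midpoint of $[\alpha,1-\beta]$. Also $\alpha-c=w(1-\sigma)/(1-w)$, and
$$4\mathcal L^{\rm opt}=(1-\sigma)(3+\sigma)+4\alpha\beta+4(\alpha-c).$$
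The ratio at either endpoint is therefore $1+(1-\sigma)^2/(4\mathcal L^{\rm opt})=\rho(\theta)$. This proves the first claim.

Now take $G$ with $b_1\le b_2$. If $a_1+a_2=0$ or $b_1=b_2$, the untolled flow is optimal. Otherwise, subtract $b_1$ from both latencies and divide by $a_1+a_2$ to reach the form above. This preserves Nash flows. The untolled flow is $\min\{1,c+\gamma\}$, which is optimal if $x^*\ge1$.

If $x^*<1$, the transformation can only raise latency ratios. Put
$$d=\sqrt{(\rho_0-1)\mathcal L^{\rm opt}},\qquad\alpha=x^*-d,\qquad\beta=1-x^*-d.$$
If $\beta\le0$ or $d\ge\gamma/2$, the untolled flow is within $d$ of $x^*$, so $k=0$ suffices. Otherwise $\beta>0$ and $c<\alpha$. The network is then $G_\theta$ with $w=(\alpha-c)/(1-\beta-c)$ and $\rho(\theta)=\rho_0$. ∎

A statistic $h$ with values in $[0,1]$ *passes* $\theta$ if
$$h(S/w^2)\ge\varphi_\theta(h(S))\qquad\text{whenever }S_L\le S\le w^2S_U.$$
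Otherwise it *fails* $\theta$. Note that
$$v\ge\varphi_\theta(u)\iff v-u\ge\alpha v+\beta(1-u).\tag{7}$$

**Lemma 2.2.** *If a normalized statistic $h$, not necessarily monotone, has $\mathrm{PoA}_{\rm aw}(h)<\rho(\theta)$, then $h$ passes $\theta$.*

*Proof.* Fix $S\in[S_L,w^2S_U]$. Suppose that two populations $s,s'$ have the same average and satisfy
$$|s\le S|\ge1-\beta,\qquad|s'\ge S/w^2|\ge1-\alpha.$$
Consider any $k$ on $G_\theta$. If $kS\le w$, then by (6) the users with sensitivity at most $S$ strictly prefer link 1 at every $x<1-\beta$. So $s$ induces $x\ge1-\beta$. If $kS>w$, the users with sensitivity at least $S/w^2$ strictly prefer link 2 at every $x>\alpha$. So $s'$ induces $x\le\alpha$. By Lemma 2.1, this contradicts $\mathrm{PoA}_{\rm aw}(h)<\rho(\theta)$.

Every number in $(0,1)$ is the average of $h$ over some population. Hence the intervals
$$I=(1-\beta)\operatorname{conv}h([S_L,S])+\beta\,(0,1),\qquad J=(1-\alpha)\operatorname{conv}h([S/w^2,S_U])+\alpha\,(0,1)$$
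are disjoint. If $J$ lay to the left of $I$, we would have $(1-\alpha)h(S_U)+\alpha\le(1-\beta)h(S_L)$. This is impossible because $0\le h(S_L)\le h(S_U)\le1$. So $I$ lies to the left of $J$, and $(1-\beta)h(S)+\beta\le(1-\alpha)h(S/w^2)$. ∎

**Proposition 2.** *Let $h:[S_L,S_U]\to[0,1]$ be nondecreasing and pass $\theta$. Given $m$, define, with $S$ ranging over $[S_L,S_U]$,*
$$S_-=\inf\{S:|s\le S|>1-\beta\text{ for some }s\in\mathscr S_h(m)\},$$
$$S_+=\sup\{S:|s\ge S|>1-\alpha\text{ for some }s\in\mathscr S_h(m)\}.$$
*Then $k=(S_-S_+)^{-1/2}$ guarantees $\rho(\theta)$ on $G_\theta$ for all $s\in\mathscr S_h(m)$.*

*Proof.* Suppose $S_+>S_-/w^2$. Then the two defining sets contain points $S$ and $S'$, respectively, with $S'>S/w^2$. Since $h$ passes $\theta$, we have $h(S')>0$ and
$$m\le(1-\beta)h(S)+\beta\le(1-\alpha)h(S')<m,$$
a contradiction. Hence $kS_-\ge w$ and $kS_+\le1/w$.

If a Nash flow had $x>1-\beta$, the users on link 1 would have $t\le\gamma/(x-c)-1<w$. This contradicts the definition of $S_-$. If it had $x<\alpha$, then (6) would force $x>c$, and the users on link 2 would have $t\ge\gamma/(x-c)-1>1/w$. This contradicts the definition of $S_+$. So $x\in[\alpha,1-\beta]$, and Lemma 2.1 applies. ∎

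Lemma 2.1 and Proposition 2 give the first statement below. Adding Lemma 2.2 gives the second.

**Corollary 1.** *A nondecreasing $h$ with values in $[0,1]$ that passes all tests with $\rho(\theta)=\rho_0>1$ has $\mathrm{PoA}_{\rm aw}(h)\le\rho_0$. Every normalized nondecreasing $h$ satisfies*
$$\mathrm{PoA}_{\rm aw}(h)=\sup\{\rho(\theta):h\text{ fails }\theta\}.$$

*Proof of Theorem 2.* Let $\theta_1,\dots,\theta_N$ be blocking. Set $S_0=S_L$ and $S_i=S_{i-1}/w_i^2$, so that $S_N\le S_U$. If a normalized $h$ had $\mathrm{PoA}_{\rm aw}(h)<\min_i\rho(\theta_i)$, Lemma 2.2 would give $h(S_i)\ge\varphi_{\theta_i}(h(S_{i-1}))$ for all $i$. Then $h(S_N)>1$, which is impossible. So every statistic has $\mathrm{PoA}_{\rm aw}(h)\ge\rho^*(q)$.

No sequence in the definition of $h^*$ is blocking, so $0\le h^*\le1$. Appending a test to such a sequence shows that $h^*$ passes every $\theta$ with $\rho(\theta)>\rho^*(q)$. Corollary 1 gives $\mathrm{PoA}_{\rm aw}(h^*)\le\rho^*(q)$. ∎

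### C. Network-aware: wide and narrow ranges

Let $F(w)=4/((1+w)(3-w))$ and $\omega=\ln\Lambda/\Lambda$.

**Theorem 3.** *On two-link networks, a constant statistic has $\mathrm{PoA}_{\rm aw}=F(\sqrt q)$. Moreover:*

*(a) As $q\to0$, the largest gain is $\max_h\Delta_{\rm aw}(h)\sim\frac{16\ln2}{9}\,\omega$. It is attained asymptotically by*
$$h^\circ(S)=\begin{cases}1-4^{-r},&r\le1/2,\\4^{r-1},&r\ge1/2,\end{cases}\qquad r=\frac{\ln(S/S_L)}{\Lambda}.$$
*The gains of the geometric, arithmetic and harmonic means are asymptotic to $\frac89\omega$, $\frac43q^{1/3}$ and $\frac89q^{1/3}$, respectively.*

*(b) As $q\to1$, we have $\rho^*(q)-1\sim\Lambda^2/64$. This is attained asymptotically by reporting the share of users above $\sqrt{S_LS_U}$. Each of the three means has $\mathrm{PoA}_{\rm aw}-1\sim\Lambda^2/16$, as does a constant statistic.*

Every test has $w\le\alpha/(1-\beta)\le\sigma$. So (4) yields
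$$\rho(\theta)\le\min\Big\{\frac4{3+\sigma},\,F(w)\Big\},\qquad\rho(\theta)=\frac43-\frac49(\sigma+w)+O(\sigma^2)\quad(\sigma\to0).\tag{8}$$
Also $\rho(w,\beta,w)\to F(w)$ as $\beta\to0$. We use one further criterion.

**Lemma 3.1.** *Let $h$ be nondecreasing with values in $[0,1]$, and let $0<\sigma_0<1$. Suppose that for all $S\in[S_L,\sigma_0^2S_U]$, the values $u=h(S)$ and $v=h(S/\sigma_0^2)$ satisfy*
$$v-u\ge\sigma_0\max\{v,1-u\}.$$
*Then $\mathrm{PoA}_{\rm aw}(h)\le4/(3+\sigma_0)$.*

*Proof.* By (8), a test with $\rho(\theta)=4/(3+\sigma_0)$ has $w\le\sigma\le\sigma_0$. By (7), $h(S/w^2)\ge v\ge\varphi_\theta(u)$ for all $S\le w^2S_U$. Apply Corollary 1. ∎

*Proof of Theorem 3.* Fix a small $\varepsilon>0$. We let $\varepsilon\to0$ after taking each limit in $q$.

**Constant statistic.** A test with $\rho(\theta)>F(\sqrt q)$ has $w^2<q$, so it is passed vacuously. This gives the upper bound.

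For the lower bound, take the network $(f_1,1+\sqrt q)$, whose optimal latency is $1/F(\sqrt q)$. If $kS_L\le\sqrt q$, the population $s\equiv S_L$ induces $x=1$. Otherwise $s\equiv S_U$ induces $x<\sqrt q$. In both cases the latency is at least $1$.

**Part (a), the statistic $h^\circ$.** We have $dh^\circ/dr=\ln4\cdot\max\{h^\circ,1-h^\circ\}$. Multiplying $S$ by $\sigma_0^{-2}$ increases $r$ by $\zeta=2\ln(1/\sigma_0)/\Lambda$. In the notation of Lemma 3.1, it follows that $u\le4^{-\zeta}v$ and $1-v\le4^{-\zeta}(1-u)$. Hence
$$v-u\ge(1-4^{-\zeta})\max\{v,1-u\}.$$
For $\sigma_0=(1-\varepsilon)(4\ln2)\omega$, we have $\zeta\sim2\omega$ and $1-4^{-\zeta}\sim(4\ln2)\omega$. So Lemma 3.1 applies for small $q$, and the gain is at least $(4/9-o(1))\sigma_0$.

**Part (a), all statistics.** Let $\eta=(1+\varepsilon)(4\ln2)\omega$, and consider the tests
$$\theta'=(\varepsilon\eta,\eta,\varepsilon\eta),\qquad\theta''=(\eta,\varepsilon\eta,\varepsilon\eta).$$
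By (8), both have $\rho=\frac43-\frac49(1+2\varepsilon)\eta+O(\eta^2)$. Starting from $u=0$, apply $\varphi_{\theta'}$ while $u<1/2$ and $\varphi_{\theta''}$ afterwards. The condition $\prod w_i^2\ge q$ permits
$$N=\Big\lfloor\frac{\Lambda}{2\ln(1/(\varepsilon\eta))}\Big\rfloor\sim\frac1{2\omega}$$
steps.

Suppose that all $N$ iterates stay in $[0,1]$. Each step raises $u$ by at least $\eta M(u)$, where $M(u)=\max\{u,1-u\}$. Since $M$ is 1-Lipschitz, each step raises $\int_0^u dz/M(z)$ by at least $\eta/(1+\eta)$. Therefore
$$\frac{N\eta}{1+\eta}\le\int_0^1\frac{dz}{M(z)}=2\ln2.$$
But the left side tends to $(1+\varepsilon)\,2\ln2$. So for small $q$, some initial segment of the sequence is blocking. By Theorem 2, every gain is at most $(\frac49+o(1))(1+2\varepsilon)\eta$.

**Part (a), geometric mean.** The normalized statistic is $h=r$, so $v-u=\zeta$. For small $q$, Lemma 3.1 applies with $\sigma_0=2(1-\varepsilon)\omega$.

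Conversely, take $\theta'$ as above with $\eta=2(1+\varepsilon)\omega$. Then $h(S_L/w^2)\sim2\omega$, while $\varphi_{\theta'}(0)\ge\eta$. So $h$ fails $\theta'$, and (8) gives the matching bound.

**Part (a), arithmetic mean.** Here $h(S)=(S-S_L)/(S_U-S_L)$. For $w=q^{1/3}$, we have $h(S_L/w^2)=(w-q)/(1-q)<w$. So $h$ fails $(w,w,w)$, and its gain is at most $(\frac43+o(1))q^{1/3}$.

For the reverse bound, by Corollary 1 and (8) it suffices to consider failed tests with $\sigma=O(q^{1/3})$. Failure at $S$ implies
$$\beta>(1-\alpha)h(S/w^2)-h(S)\ge q\Big(\frac{1-\alpha}{w^2}-1\Big).$$
Since $\alpha\ge(1-\beta)w$, the AM–GM inequality gives
$$\sigma+w\ge(1-o(1))(2w+q/w^2)\ge(3-o(1))q^{1/3}.$$
Now apply (8).

**Part (a), harmonic mean.** Here $1-h(S)=q(S_U/S-1)/(1-q)$. For $w=q^{1/3}$, we have $h(w^2S_U)>1-w$, so $h$ fails $(w,\beta,w)$. Letting $\beta\to0$ bounds the gain by $(\frac89+o(1))q^{1/3}$.

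Conversely, a test with $\sigma=O(q^{1/3})$ that is failed at $S$ has
$$\alpha>(1-\beta)(1-h(S))-(1-h(S/w^2))\ge q\Big(\frac{1-\beta}{w^2}-1\Big).$$
Hence $\sigma+w\ge(1-o(1))(w+\max\{w,q/w^2\})\ge(2-o(1))q^{1/3}$, and (8) applies again.

**Part (b).** For fixed $\kappa>0$, we have $F(q^\kappa)-1\sim\kappa^2\Lambda^2/4$ as $q\to1$.

Let $h$ be the indicator of $S>\sqrt{S_LS_U}$. A test with $\rho(\theta)>F(q^{1/4})$ has $w^2<\sqrt q$. Then $h(S)=0$ and $h(S/w^2)=1$ for all $S\in[S_L,w^2S_U]$, so $h$ passes. Thus $\mathrm{PoA}_{\rm aw}(h)\le F(q^{1/4})$. Conversely, the blocking pair given before Theorem 2, with $w=q^{1/4}$, has $\rho-1\sim(1-w)^2/4\sim\Lambda^2/64$.

For each of the three normalized means, take $w^2=q^{1-\varepsilon}$. Then $h(w^2S_U)\to\varepsilon$ while $1-w\to0$. So $h$ eventually fails every test $(w,\beta,w)$, and
$$F(q^{(1-\varepsilon)/2})\le\mathrm{PoA}_{\rm aw}(h)\le F(q^{1/2}).\qquad∎$$

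The limits involving $\omega$ are approached slowly, but the separation appears at finite ranges. By (7), the geometric mean fails only tests with $w>q^{\sigma/2}$. Its guarantee is therefore at most
$$1+\sup_{0<\sigma<1}\frac{1-\sigma}{3+\sigma+4/(q^{-\sigma/2}-1)}.$$
Numerically, this is about $1.10$ at $q=10^{-2}$ and $1.13$ at $q=10^{-3}$. At these values of $q$, the arithmetic mean fails the test $(\frac w{1+w},\frac w{1+w},w)$ with $w=0.215$ and $w=0.1$, respectively. Its guarantees are thus at least $1.139$ and $1.223$.

### D. One average for both designers

A survey may be commissioned before it is clear whether the network will be known. The next theorem limits what such a survey can achieve.

**Theorem 4.** *For every $q\in(0,1)$ and every statistic $h$,*
$$\Delta_{\rm agn}(h)\,\Delta_{\rm aw}(h)^3\le29\,q.$$
*Conversely, suppose $\Lambda\ge1$ and $q\Lambda^3\le g\le\sqrt q$. With $y=g/(q\Lambda)$, the statistic $h(S)=\ln(S+(y-1)S_L)$ satisfies*
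$$\Delta_{\rm agn}(h)\ge\frac g{144},\qquad\Delta_{\rm aw}(h)\ge\frac16\Big(\frac qg\Big)^{1/3}.$$

In particular, a statistic whose agnostic gain has the optimal order $\sqrt q$ has aware gain $O(q^{1/6})$, and this order is attained. The proof needs two estimates of the agnostic gain.

**Lemma 4.1.** *Let $0<\delta\le1/2$. Suppose that $\mathscr S_h(m)$ contains a population supported on $[S_L,S]$ and a population with mass at least $\delta$ at $S_U$. Then $\Delta_{\rm agn}(h)\le16S/(9\delta S_U)$.*

*Proof.* We use Lemma 1.1. If $k\ge2/(\delta S_U)$, the second population gives
$$P(1-\delta,kS_U)\ge(1-\delta)(1+\delta kS_U)\ge3/2.$$
For smaller $k$, the first population gives $P(1,kS)\ge\frac43-\frac89kS$, which yields the claim. ∎

**Lemma 4.2.** *Let $h$ be normalized, concave and strictly increasing, and put $\lambda=\inf_{S>S_L}S/(S_Uh(S))$. Then*
$$\tfrac1{72}\min\{\sqrt q,\lambda\}\le\Delta_{\rm agn}(h)\le4\min\{\sqrt q,\lambda\}.$$

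*Proof.* An equal mixture of $S_L$ and $S$ has the same average as the population with mass $h(S)/2$ at $S_U$ and the rest at $S_L$. So Lemma 4.1 gives $\Delta_{\rm agn}\le32\lambda/9$.

The bound $4\sqrt q$ is trivial if $\sqrt q>1/2$. Otherwise, put mass $\delta=\sqrt q$ at $S_U$ and the rest at $S_L$. As in Lemma 4.1, we need only consider $t=kS_L<2\sqrt q$. Then
$$P(1-\delta,t)\ge\frac4{(1+t)(3+\delta)}\ge\frac43-4\sqrt q.$$

For the lower bound, given $m$, choose $k=1/(12S_U\max\{m,\sqrt q\})$. Let $s\in\mathscr S_h(m)$, $(x,S)\in\Gamma(s)$ and $t=kS$. Then
$$(1-x)h(S)\le m\le h(S)+1-x.$$
Concavity gives $S\le S_L+S_Uh(S)$, so $(1-x)t\le1/6$.

If $t>1$, the network defining $P(x,t)$ has optimal latency at least $2x-x^2\ge x$. Hence $P(x,t)\le1+(1-x)t\le7/6$.

If $t\le1$, then
$$P(x,t)\le\min\{P(x,0),P(1,t)\}\le\tfrac43-\tfrac13\max\{1-x,t\}.\tag{9}$$
When $m\le\sqrt q$, we have $t\ge\sqrt q/12$. When $m>\sqrt q$, either $1-x\ge\sqrt q/2$, or $h(S)\ge m/2$ and so $t\ge\lambda/24$. Lemma 1.1 completes the proof. ∎

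For small $q$, the arithmetic, geometric and harmonic means have $\lambda=1$, $\lambda=eq\Lambda$ and $\lambda=4q(1-q)$, respectively. A constant statistic gains no more than the harmonic mean, and by (9) it gains at least $q/3$ with $k=1/S_U$. This establishes the agnostic column of Fig. 1.

*Proof of Theorem 4.* We may assume that $h$ is normalized and that $w:=\Delta_{\rm aw}(h)/2>0$. If $w^2<q$, the product is at most $8q/3$. Otherwise let $S=S_L/w^2\le S_U$.

The test $\theta=(\frac w{1+w},\frac w{1+w},w)$ has $\varphi_\theta(u)=u+w$ and
$$\rho(\theta)=\frac43-\frac{4w}{3(1+w)^2}>\mathrm{PoA}_{\rm aw}(h).$$
By Lemma 2.2, $h(S)\ge h(S_L)+w$.

Put mass $w/2$ at $S_U$, and split the rest equally between $S_L$ and $S$. The resulting average is within $w/2$ of $(h(S_L)+h(S))/2$. It is therefore also the average of a population supported on $\{S_L,S\}$. Lemma 4.1 gives
$$\Delta_{\rm agn}(h)\le\frac{32q}{9w^3}=\frac{256}9\,\frac q{\Delta_{\rm aw}(h)^3}.$$

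For the converse, the normalized statistic is
$$h(S)=\frac1D\ln\Big(1+\frac{S-S_L}{yS_L}\Big),\qquad D=\ln\Big(1+\frac{1/q-1}y\Big).$$
Since $\Lambda^2\le y\le q^{-1/2}$, we have $\Lambda/2\le D\le\Lambda$. Since $h(S)\le S/(yS_LD)$, we have $\lambda\ge qyD\ge g/2$. Lemma 4.2 gives $\Delta_{\rm agn}\ge g/144$.

Now set $\sigma_0=\frac12(q/g)^{1/3}=\frac12(y\Lambda)^{-1/3}$ and $\xi=(\sigma_0^{-2}-1)/y$. Then $6\sigma_0\Lambda\le\xi\le4$. The increment $h(S/\sigma_0^2)-h(S)$ is smallest at $S=S_L$, where it equals
$$\frac{\ln(1+\xi)}D\ge\frac{\xi}{3\Lambda}\ge\sigma_0.$$
Lemma 3.1 gives $\Delta_{\rm aw}\ge\frac43-\frac4{3+\sigma_0}\ge\sigma_0/3$. ∎

## IV. Conclusion

The value of knowing an average sensitivity depends on which average is meant. For scaled marginal-cost tolls on unknown parallel affine networks, no population information improves on the arithmetic mean in the worst case. On a known two-link network, a nearly logarithmic average is asymptotically best for wide ranges, and a threshold count is asymptotically best for narrow ones. For wide ranges, no single average is near-optimal in both settings.

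Our network-aware results cover only two links, and at intermediate $q$ the optimal value is given by a variational formula rather than in closed form. The best statistic for larger known networks and for nonlinear latencies remains open.
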